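\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\Algo[1]{\text{\normalfont\textsf{#1}}}
\newcommand\B{\Algo{B}}
\newcommand\K{\Algo{K}}
\newcommand\Inter{\Algo{ParInterleave-B-K}}

\title{A Short Proof of the Shallow Parallel Interleaving~Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Interleaving speeds up a search tree algorithm by kernelizing at
  every node. Bannach, Skambath, and Tantau proved that it also works
  for shallow search trees, whose nodes may have exponentially many
  children. Suppose the branching number is $\xi>1$, each branch is
  produced with polynomial work and lowers the parameter~$k$ by at
  most $(1-\varepsilon)k+O(1)$, and the kernel is polynomial and does
  not raise the parameter. Then the work after the first kernelization
  is $O(\xi^k)$. We prove this by applying the defining inequality
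  of~$\xi$ twice and summing one series. The same argument allows the
  margin $\varepsilon k$ to be replaced by any margin in
  $\omega(\log k)$. An example shows that no fixed multiple of
  $\log k$ suffices in general.
\end{abstract}

\section{Introduction}

Search trees and kernels are two basic tools for designing
fixed-parameter algorithms, and they are most effective in
combination. Given a polynomial kernel and a branching rule with
branching number $\xi>1$, kernelizing once and then branching takes
time $n^{O(1)}+k^{O(1)}\xi^k$. Niedermeier and Rossmanith~\cite{NR00}
showed that, for rules with a constant number of branches, the factor
$k^{O(1)}$ disappears if the kernel is recomputed at every node. This
method is called \emph{interleaving.}

A parallel machine calls for many more branches. For the vertex cover
problem, say, one can branch on all edges of a matching of size $k/2$
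at once, which creates $2^{k/2}$ branches and halves the parameter.
Bannach, Skambath, and Tantau~\cite{BST19} use such rules to obtain
\emph{shallow} search trees of depth $O(\log k)$. Their main technical
result~\cite[Theorem~5.3]{BST19} says that interleaving still removes
the polynomial factor from the \emph{work,} the number of steps of all
processors together. Its conditions are that each branch costs
polynomial work and retains a constant fraction of the parameter.

\paragraph*{Our Contributions.}
We give a short, self-contained proof of this result, stated below as
Theorem~\ref{thm-main}. The idea is that at most $\xi^{k-j}$ nodes
have parameter~$j$, and that each of them has
$O(\xi^{(1-\varepsilon)j})$ children. The product is smaller than
$\xi^k$ by a factor exponential in~$j$, which absorbs any cost per
child that is polynomial in~$j$.

We make explicit two conventions that are tacit in~\cite{BST19}: the
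branching number exceeds~$1$, and kernels do not raise the parameter.
The statement is false if either is dropped
(Proposition~\ref{prop-conventions}). As a by-product of the proof,
under otherwise unchanged assumptions it is enough that each branch
retains a parameter of $\omega(\log k)$, while $a\log k$ is not enough
in general for any constant~$a$ (Theorem~\ref{thm-margin}).

\paragraph*{Related Work.}
The analysis in~\cite{NR00} rests on a linear recurrence of fixed
order with a polynomial inhomogeneous term. Shallow trees provide
neither a fixed order nor polynomial work per node, and the proof
in~\cite{BST19}, the only one we know of, restores both. It
(i)~bounds the parameter of each node linearly in that of its
children, (ii)~uses this to move the work into a second labelled tree
whose labels are polynomial, (iii)~dominates the resulting recurrence
by an auxiliary one of first order, and (iv)~refers to~\cite{NR00} for
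the solution of the latter.

Our proof uses the hypothesis on the branching vectors differently,
namely to bound the \emph{number} of children. The cost of a node may
then stay exponential, and steps (i) and~(ii) become unnecessary. A
direct count of nodes replaces (iii) and~(iv). We also need no extra
care when the kernel lowers the parameter, whereas step~(i), as
written, treats the parameter as unchanged by the kernel.

The tools are classical. The node count is the usual induction that
bounds the number of leaves of a search tree in terms of the branching
number, see Kullmann~\cite{Kul09} or Fomin and Kratsch~\cite{FK10}; it
is a relative of Kraft's inequality. Summing costs level by level to a
convergent series is how one shows that a heap can be built in linear
time~\cite{CLRS09}. Our proof does not depend on any result from these
sources.

\paragraph*{Organization of This Paper.}
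Section~\ref{sec-prelim} fixes the terminology and
Section~\ref{sec-main} contains the proof. Section~\ref{sec-limits},
which the proof does not need, examines the hypotheses.

\section{Preliminaries}\label{sec-prelim}

We use the model and notation of~\cite{BST19}. Fix a parameterized
problem $Q\subseteq\Sigma^*\times\mathbb N$. For a \textsc{pram}
algorithm $\Algo A$, let $W_{\Algo A}(n,k)$ be its maximum work on
instances of length at most~$n$ and parameter at most~$k$.

Let $D$ be a set of nonempty vectors of positive integers. Given
$(x,k)$, a \emph{$D$-branching algorithm} $\B$ either decides the
instance or chooses a vector $d(x,k)=(d_1,\dots,d_m)\in D$ and outputs
instances $(x_i,k-d_i)\in\Sigma^*\times\mathbb N$ for $i=1,\dots,m$.
These satisfy $|x_i|\le|x|$, and at least one of them lies in~$Q$
exactly if $(x,k)$ does. We call $m=|d(x,k)|$ the \emph{fan-out.} When
$\B$ decides the instance, we count the fan-out as~$1$.

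The \emph{branching number} $\xi_d$ of a vector~$d$ is the unique
$z\ge1$ with $\sum_i z^{-d_i}=1$, and $\xi_D=\sup_{d\in D}\xi_d$. We
assume $\xi_D<\infty$, as there is nothing to prove otherwise. Since
the sum decreases in~$z$, we have
\begin{equation}\label{eq-branch}
  \sum_{i=1}^m \xi_D^{-d_i}\le 1
  \qquad\text{for all }(d_1,\dots,d_m)\in D.
\end{equation}

A \emph{polynomial kernel algorithm} $\K$ turns $(x,k)$, with work
polynomial in $|x|+k$, into an equivalent instance $(x',k')$ with
$k'\le k$ and $|x'|\le s(k)$, where $s$ is a polynomial.

A \emph{call} of the algorithm $\Inter$ runs $\K$ on its input and
$\B$ on the result. Unless $\B$ decides the instance, the call then
starts one child call for each output of~$\B$, in parallel, and
returns the disjunction of their answers. Starting the children and
combining their answers takes constant work per child. The
\emph{level} of a call is the parameter it receives, before $\K$ is
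applied.

\section{Work-Efficient Interleaving by Counting Calls}\label{sec-main}

\subsection{Shallow Search Trees}

For intuition, return to the matching rule for vertex cover, where
$\xi=2$. A call of level~$j$ produces about $2^{j/2}$ instances, and
all of them must be kernelized. This is far more than polynomial
work. However, there are only $2^{k-j}$ such calls, so to stay within
$O(2^k)$ we merely need their cost to be well below~$2^j$, and
$2^{j/2}j^{O(1)}$ is. The general case works in the same way.

\begin{theorem}[Bannach, Skambath, and Tantau~\cite{BST19}]\label{thm-main}
  Let $\K$ be a polynomial kernel algorithm and $\B$ a $D$-branching
  algorithm with $\xi_D>1$. Suppose there are constants
  $\varepsilon>0$ and~$c$ such that on every input $(x,k)$
  \begin{enumerate}
  \item[(a)] the work of\/ $\B$ is at most its fan-out times a fixed
    polynomial in $|x|+k$, and
  \item[(b)] if\/ $\B$ branches, no entry of $d(x,k)$ exceeds
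    $(1-\varepsilon)k+c$.
  \end{enumerate}
  Then $W_{\Inter}(n,k)=O(W_{\K}(n,k)+\xi_D^k)$.
\end{theorem}

\begin{proof}
  Write $\xi=\xi_D$. We may assume $\varepsilon\le1$ and $c\ge0$.

  \smallskip
  \emph{The recursion tree of a call of level~$k$ contains at most
  $\xi^{k-j}$ calls of level~$j$.} We use induction on~$k$. Levels
  strictly decrease from parent to child, so the number is $0$ for
  $k<j$ and $1$ for $k=j$. For $k>j$, the children, if any, have
  levels at most $k-d_1,\dots,k-d_m$ for some $d\in D$. By induction
  and~\eqref{eq-branch}, the number is at most
  $\sum_i\xi^{k-d_i-j}\le\xi^{k-j}$.

  \smallskip
  \emph{A call of level~$j$ has fan-out
  $m\le\xi^{(1-\varepsilon)j+c}$.} This is clear for $m=1$. Otherwise
  $\B$ branches on an instance with parameter at most~$j$, so by~(b)
  each of the $m$ summands in~\eqref{eq-branch} is at least
  $\xi^{-(1-\varepsilon)j-c}$.

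  \smallskip
  Now let each call pay for its run of~$\B$, for managing its
  children, and for their runs of~$\K$. This covers everything except
  the run of~$\K$ at the root. The runs that a call of level~$j$ pays
  for have inputs of length at most $s(j)$ and parameter at most~$j$.
  By~(a), and since $\K$ has polynomial work, the call pays at most
  $m\cdot p(j)$ for a fixed polynomial~$p$. The total work on an input
  of length~$n$ and parameter~$k$ is therefore at most $W_{\K}(n,k)$
  plus
  \begin{equation}\label{eq-sum}
    \sum_{j=0}^k \xi^{k-j}\cdot\xi^{(1-\varepsilon)j+c}\cdot p(j)
    \;=\;\xi^{k+c}\sum_{j=0}^k\frac{p(j)}{\xi^{\varepsilon j}}.
  \end{equation}
  As $\xi^\varepsilon>1$, the last sum is bounded independently
  of~$k$.
  \qed
\end{proof}

\subsection{Search Trees of Bounded Degree}

Since the proof makes no use of~\cite{NR00}, the classical
interleaving bound is a special case. So is its parallel variant with
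two kernels~\cite[Theorem~5.2]{BST19}.

\begin{corollary}
  Let $\B$ be a $D$-branching algorithm with polynomial work, where
  $D$ is finite and $\xi_D>1$. Let $\K_0$ and $\K$ be polynomial
  kernel algorithms. Then $\Inter$ has work
  $O(W_{\K}(n,k)+\xi_D^k)$, and $\K_0$ followed by $\Inter$ has work
  $O(W_{\K_0}(n,k)+\xi_D^k)$.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm-main} with $\varepsilon=1$ and with $c$ the
  largest entry occurring in~$D$. After $\K_0$, the first run of~$\K$
  has work polynomial in~$k$, which is $O(\xi_D^k)$.
  \qed
\end{proof}

\section{Limits of Work-Efficient Interleaving}\label{sec-limits}

All examples in this section use the problem
$Q=\Sigma^*\times\mathbb N$, for which any two instances are
equivalent. Let $\Algo{Cut}$ be the kernel algorithm that keeps the
parameter~$k$ and truncates $x$ to at most $k$ symbols. Its work is
$O(n+k)$.

\subsection{Smaller Margins}

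Condition~(b) leaves every branch a margin of about $\varepsilon k$,
which makes the terms of the last sum in~\eqref{eq-sum} decay
exponentially. Quadratic decay would do, so a much smaller margin is
enough.

\begin{theorem}\label{thm-margin}
  In Theorem~\ref{thm-main}, replace the bound $(1-\varepsilon)k+c$ by
  $k-g(k)$ for a function $g\colon\mathbb N\to\mathbb R$, and keep all
  other assumptions. The resulting statement is
  \begin{enumerate}
  \item true if $g(k)/\log k\to\infty$, and
  \item false if $g(k)=a\log_2(k+1)$ for a constant~$a$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  In the proof of Theorem~\ref{thm-main}, only the bound on the
  fan-out used~(b). For the first claim, choose $r\ge0$ with
  $p(j)=O((j+1)^r)$ and let $h(j)=\xi^j/(j+1)^{r+2}$. A call of
  level~$j$ runs $\B$ with some parameter $j'\le j$.
  By~\eqref{eq-branch} its fan-out is at most
  $\max\{1,\xi^{j'-g(j')}\}$, which is $O(h(j'))$ by the assumption
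  on~$g$. Since $h$ is positive and eventually increasing, this is
  $O(h(j))$. The calls of level~$j$ thus pay
  $O(\xi^{k-j}h(j)p(j))=O(\xi^k/(j+1)^2)$ together, and the sum over
  all~$j$ is $O(\xi^k)$.

  For the second claim we may increase $a$ to a positive integer. Let
  $\K=\Algo{Cut}$. On input $(x,k)$, let $\B$ compute
  $t=k-a\lceil\log_2(k+1)\rceil$ and accept if $t\le0$. Otherwise it
  outputs $2^t$ copies of $(x,k-t)$ and performs $|x|^{a+1}$ dummy
  steps for each. Then $\xi_D=2$, condition~(a) holds, and
  $t\le k-g(k)$. For large $k$ and $|x|=k$, the root alone does work
  at least
  \[
    2^t k^{a+1}\;\ge\;\frac{2^k k^{a+1}}{(2k+2)^a}\;=\;\Omega(k\,2^k),
  \]
  whereas $W_{\K}(k,k)+2^k=O(2^k)$.
  \qed
\end{proof}

\subsection{The Two Conventions}

Finally, we confirm that the conventions named in the introduction
belong to the theorem itself and not just to our proof.

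\begin{proposition}\label{prop-conventions}
  Theorem~\ref{thm-main} becomes false if $\xi_D=1$ is allowed. It
  also becomes false if\/ $\K$ may raise the parameter.
\end{proposition}

\begin{proof}
  In both examples $\B$ accepts when $k=0$, and conditions (a) and~(b)
  hold with $\varepsilon=c=1$. First, let $\K=\Algo{Cut}$ and let $\B$
  output the single instance $(x,k-1)$ after $|x|^2$ dummy steps. Then
  $\xi_D=1$, and for $|x|=k$ the work is $\Omega(k^2)$ rather than
  $O(k)$. Second, let $\K$ output the empty word with parameter $k+1$
  and let $\B$ output two copies of $(x,k-1)$. Then $\xi_D=2$, but the
  recursion never ends.
  \qed
\end{proof}

For $\xi_D=1$ the bound~\eqref{eq-sum} remains valid and gives work
$W_{\K}(n,k)$ plus a polynomial in~$k$.

\section{Conclusion and Outlook}

The shallow interleaving theorem follows from two uses of
inequality~\eqref{eq-branch}, one to count the calls of a level and
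one to count their children. The proof also yields an explicit
constant in front of $\xi^k$, namely
$\xi^c\sum_{j\ge0}p(j)\xi^{-\varepsilon j}$. This constant grows as
$\varepsilon$ shrinks, while a smaller $\varepsilon$ permits a
shallower tree. Experiments could show which margin best balances the
two effects on a real machine.

\end{document}
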